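\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assu}{Assumption}[section]
\def\RR{\mathbb R}
\def\CC{\mathbb C}
\def\TT{\mathbb T}
\def\BE{\mathbb E}
\def\EE{\mathcal E}
\def\eps{\varepsilon}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\step}[1]{\medskip\noindent$\bullet$ \textit{Step #1.}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Consensus-Based Optimization on Hypersurfaces:\\ Stationary States and Chaotic Attractors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Consensus-Based Optimization on a compact hypersurface $\Gamma\subset\RR^d$, the consensus point is a barycenter in the ambient space. It can stay off $\Gamma$ and keep the noise alive. We ask whether the mean-field dynamics must nevertheless settle down, and show that it need not, on any hypersurface and however weak the noise. Let the drift $\lambda$ and the noise $\sigma>0$ satisfy $2\lambda>(d-2)\sigma^2$. We first identify the non-Dirac stationary states with the critical points of a Riesz potential. We then construct smooth costs, with a unique global minimizer, for which an open set of initial laws is attracted to such a state, to a periodic orbit, or to a chaotic invariant manifold. In fact every flow on a closed manifold occurs, up to a small perturbation, as the slow modulation of an attracting oscillation. As a consequence, the exponential growth in time of the known $N^{-1}$ mean-field estimate is unavoidable on an open set of initial densities.
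\end{abstract}

\section{Introduction}

Systems of interacting particles are a rich source of derivative-free methods for global optimization. Among them, Consensus-Based Optimization (CBO) \cite{PTTM,CCTT} is simple enough to be described by a mean-field equation, whose large time behavior can be studied rigorously. Fornasier, Huang, Pareschi and S\"unnen \cite{FHPS1} adapted the method to the minimization of a cost $\EE$ over a compact hypersurface $\Gamma\subset\RR^d$. Let $\gamma$ be the signed distance to $\Gamma$ and let $P=I-\nabla\gamma\nabla\gamma^T$. Their $N$ particles start i.i.d.\ with law $\rho_0$ and follow
\begin{equation}\label{SDE}
dV^i_t=-\lambda P(V^i_t)(V^i_t-m_t)\,dt+\sigma|V^i_t-m_t|P(V^i_t)\,dB^i_t-\frac{\sigma^2}{2}|V^i_t-m_t|^2\Delta\gamma(V^i_t)\nabla\gamma(V^i_t)\,dt\,.
\end{equation}
Here $m_t=v_{\alpha,\EE}(\rho^N_t)$ is the consensus point of the empirical measure $\rho^N_t$, where
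\[
v_{\alpha,\EE}(\rho)=\frac{\int_\Gamma v\,e^{-\alpha\EE(v)}d\rho}{\int_\Gamma e^{-\alpha\EE(v)}d\rho}\,.
\]
Ref.~\cite{FHPS1} establishes the well-posedness of \eqref{SDE} and of the mean-field PDE
\begin{equation}\label{PDE}
\partial_t\rho_t=\lambda\nabla_\Gamma\cdot\big(P(v)(v-v_{\alpha,\EE}(\rho_t))\rho_t\big)+\frac{\sigma^2}{2}\Delta_\Gamma\big(|v-v_{\alpha,\EE}(\rho_t)|^2\rho_t\big)\,.
\end{equation}
It also couples the particles to independent processes $\overline V^i_t$ of law $\rho_t$, in such a way that
\begin{equation}\label{MF}
\BE|V^i_t-\overline V^i_t|^2\le \frac{\mathsf K(t)}{N}\,,
\end{equation}
with $\mathsf K(t)=Ct(1+Cte^{Ct})$.

Later work has concentrated on sufficient conditions for convergence. On the sphere, Ref.~\cite{FHPS2} treats well-prepared data when $(d-1)\sigma^2e^{\alpha(\max\EE-\min\EE)}$ is small compared with $\lambda$. In $\RR^d$, Ref.~\cite{FKR} requires of the noise only $2\lambda>d\sigma^2$, and shows that the solution reaches a given neighborhood of the minimizer if $\alpha$ is large in terms of $\EE$ and $\rho_0$. Ref.~\cite{FS} removes the assumption made there on the support of $\rho_0$, and Ref.~\cite{HKP} treats an intrinsic model on Riemannian manifolds. For fixed $\alpha$ and a sufficiently dominant drift, consensus formation and time-uniform mean-field estimates are obtained in Refs.~\cite{GHKV,BEZ,CLS} for the Euclidean model and its variants. Modified models with non-vanishing noise converge to an invariant measure \cite{FHKM}.

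These results do not say what \eqref{PDE} can do when the parameters are fixed and the cost is arbitrary. On a hypersurface this question has a feature of its own. In $\RR^d$ the diffusion always vanishes at the consensus point. In \eqref{PDE} the consensus point generally lies off $\Gamma$, and as long as it keeps its distance the equation is uniformly parabolic. We therefore ask: \emph{can the embedded consensus point hover off the hypersurface forever in a stable way, and if so, must it come to rest?}

The main results of this paper answer this question on every smooth closed hypersurface, including the sphere and the torus, for all $\alpha,\lambda,\sigma>0$ with $2\lambda>(d-2)\sigma^2$. This range contains the weak noise regime $2\lambda>(\dim\Gamma)\sigma^2$.
\begin{itemize}
\item The non-Dirac stationary states correspond to the critical points of the Riesz potential of $e^{-\alpha\EE}$ with exponent $2\lambda/\sigma^2$ (Theorem \ref{thmstat}).
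\item For suitable smooth costs with a unique global minimizer, \eqref{PDE} has an attracting non-Dirac stationary state, or an attracting periodic orbit. More generally, let $F$ be any smooth vector field on a closed manifold $M$. For a suitable cost there is an attracting invariant manifold $\TT^J\times M$ on which \eqref{PDE} reads
\begin{equation}\label{skew}
\dot\phi=\varpi+\delta\,g(\phi,x)\,,\qquad \dot x=\delta\big(F(x)+f(\phi,x)\big)\,,\qquad(\phi,x)\in\TT^J\times M\,,
\end{equation}
with constants $\varpi\in\RR^J$, $\delta>0$, and with $f,g$ arbitrarily small in $\mc C^1$ (Theorem \ref{thmmain}).
\item There are a cost and an open set of initial densities such that on no open part of this set does \eqref{MF} hold with a subexponential $\mathsf K$ (Theorem \ref{thmMF}).
\end{itemize}
There is no conflict with the convergence theorems above, because here the cost is chosen after $\alpha,\lambda,\sigma$.

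The mechanism is as follows. If the consensus point is held at a small distance $\eps$ from $\Gamma$, the particles form a cloud of width $\eps$ with an algebraic tail. A change of this distance travels along the tail at constant speed on a logarithmic scale. Wells of the cost placed along the tail read the signal with different delays and return it to the consensus point. In this way the cost encodes a delayed feedback with an essentially arbitrary kernel. We choose the kernel so that the linearization has a zero eigenvalue of any given multiplicity and \emph{no other spectrum in the closed right half-plane}. This is the main difficulty, because the weight $e^{-\alpha\EE}$ has to be positive and there is always a statically unstable direction (Remark \ref{remEarn}).

We know of no earlier periodic or chaotic attractor for \eqref{PDE} or for its Euclidean counterpart. Periodic solutions of other McKean--Vlasov equations go back to Scheutzow \cite{Sch}. Attracting rotations for deterministic consensus on spheres over directed graphs were found in Ref.~\cite{ST}. Our general strategy is the realization of vector fields on invariant manifolds, as developed by Pol\'a\v cik \cite{Pol} and Vakulenko \cite{Vak}. The use of a nonlocal term to place eigenvalues appears in Fiedler and Pol\'a\v cik \cite{FP}, and the rescaling of a nilpotent singularity is standard, see Ref.~\cite{BIR}. In contrast with Refs.~\cite{Pol,Vak,FP}, here the domain, the differential operator and the form of the nonlinearity are all given. Only the positive weight in the barycenter is free.

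Section \ref{secstat} describes the stationary states and their linearization. Section \ref{seccost} computes the response of the tail and constructs the cost. Section \ref{secdyn} derives the results on the large time behavior and on the mean-field limit. The Appendix contains an auxiliary fact about a scalar ODE.

\section{Stationary states}\label{secstat}

The following assumption is in force throughout.
\begin{assu}\label{asu}
$\Gamma\subset\RR^d$, $d\ge2$, is a connected compact $\mc C^\infty$ hypersurface without boundary, and $\alpha,\lambda,\sigma>0$ satisfy $2\lambda>(d-2)\sigma^2$.
\end{assu}
Costs are smooth, $dS$ is the surface measure, $a\otimes b=ab^T$ and $\CC_+=\{\re z\ge0\}$. We put
\[
n=d-1\,,\qquad\kappa=2\lambda/\sigma^2\,,\qquad s=\kappa+2\,,\qquad\theta=s-n\,,\qquad\omega=e^{-\alpha\EE}\,.
\]
The condition on the noise says that $\theta>1$. Up to an irrelevant constant factor, every positive smooth weight $\omega$ comes from a smooth cost $\EE\ge0$. For $m\in\RR^d$ write $r=|v-m|$ and
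\[
L_m\varphi=r^2\Delta_\Gamma\varphi-\kappa P(v)(v-m)\cdot\nabla_\Gamma\varphi=r^s\,\nabla_\Gamma\cdot(r^{-\kappa}\nabla_\Gamma\varphi)\,.
\]
We measure time in units of $2/\sigma^2$, so that \eqref{PDE} becomes $\partial_t\rho=L_m^*\rho$ with $m=v_{\alpha,\EE}(\rho)$. If $m\notin\Gamma$, then $L_m$ is elliptic, and it is symmetric with respect to its unique invariant probability measure
\[
d\pi_m=Z_m^{-1}r^{-s}dS\,,\qquad Z_m=\int_\Gamma r^{-s}dS\,.
\]

\subsection{Stationary states of the PDE \eqref{PDE}}

Fix $v_0\in\Gamma$. Choose Euclidean coordinates in which $v_0=0$ and $e_d$ is the inner normal at $v_0$. We consider $m=\eps e_d$ for small $\eps\ge0$, and write
\[
L=L_m\,,\qquad W=\eps/r+r\,.
\]
In this subsection and in Section \ref{seccost}, constants $c,C>0$ do not depend on $\eps$.

\begin{lemma}\label{lemLyap}
Uniformly for $a$ in bounded subsets of $\CC$, one has
\begin{equation}\label{power}
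Lr^a=a\,r^a\big(a-\theta+O(W)\big)\,.
\end{equation}
Moreover there are $R_0\ge2$ and a function $\mc V$, equal to $r$ in a fixed neighborhood of $v_0$ and satisfying $cr\le\mc V\le Cr$, such that
\begin{equation}\label{Lyap}
L\mc V\le-c\mc V\quad\text{and}\quad L(C\mc V-\eps/r)\le-W\qquad\text{on }\{r>R_0\eps\}\,.
\end{equation}
\end{lemma}
\begin{proof}
On $\Gamma$ we have $\eps\le r$, $|v|\le2r$ and $|\nabla\gamma\cdot v|\le C|v|^2$. Hence $\varkappa=\nabla\gamma\cdot(v-m)/r$ is $O(W)$. From $\nabla_\Gamma\cdot(P(v)(v-m))=n-r\varkappa\Delta\gamma$ we get
\[
Lr^a=a\,r^a\big(a-\theta-(a-s)\varkappa^2-r\varkappa\Delta\gamma\big)\,.
\]
This gives \eqref{power}, since $r\le W\le C$. As $\theta>1$, we can fix $R_0$ large and $r_0$ small so that $Lr\le-cr$ for $R_0\eps<r\le r_0$, and $L(\eps/r)\ge\eps/r-Cr$ for all $r>R_0\eps$.

Let $\psi\ge0$ solve $L_0\psi=-2$ on $\Gamma\cap\{|v|>r_0/8\}$ with zero boundary values. For small $\eps$ we have $L\psi\le-1$ on $\{r\ge r_0/4\}$. Put $\tilde\psi=r_0/2+c_1\psi$, with $c_1>0$ so small that $\tilde\psi\le3r_0/4$. Let $h$ be smooth, even and convex, with $h(t)=|t|$ for $|t|\ge r_0/8$. Define $\mc V=r$ on $\{r\le r_0/4\}$ and
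\[
\mc V=\tfrac12\big(r+\tilde\psi-h(r-\tilde\psi)\big)\qquad\text{on }\{r>r_0/4\}\,.
\]
This is a concave function of $(r,\tilde\psi)$, whose partial derivatives are nonnegative and sum to one. It equals $r$ for $r\le3r_0/8$ and $\tilde\psi$ for $r\ge7r_0/8$. Therefore $L\mc V\le-c$ on $\{r>r_0/4\}$, and both inequalities in \eqref{Lyap} follow.
\end{proof}

\begin{theorem}\label{thmstat}
The stationary probability solutions of \eqref{PDE} are the Dirac masses and the measures $\pi_m$, where $m\in\RR^d\setminus\Gamma$ is a critical point of the Riesz potential
\[
U(m)=\int_\Gamma|v-m|^{-\kappa}\,\omega(v)\,dS(v)\,.
\]
\end{theorem}
\begin{proof}
Dirac masses are clearly stationary. Let $\rho$ be stationary with consensus point $m$, so that $\rho$ is invariant for the diffusion generated by $L_m$. If $m\in\Gamma$, apply Lemma \ref{lemLyap} with $v_0=m$ and $\eps=0$. The point $m$ is absorbing, so localization and Fatou's lemma give $\int\mc Vd\rho\le e^{-ct}\int\mc Vd\rho$. Thus $\rho=\delta_m$. If $m\notin\Gamma$, then $\rho=\pi_m$, and the identity
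\begin{equation}\label{selfcons}
v_{\alpha,\EE}(\pi_m)-m=\frac{\nabla U(m)}{\kappa\int_\Gamma\omega r^{-s}dS}
\end{equation}
shows that $\pi_m$ has consensus point $m$ exactly when $\nabla U(m)=0$.
\end{proof}

\begin{remark}\label{remEarn}
If $2\lambda\ge(d-1)\sigma^2$, then $U$ blows up at $\Gamma$ and has a minimum in the enclosed domain. So every cost has a non-Dirac stationary state. On the other hand $\Delta U=\kappa(\theta-1)\int\omega r^{-s}dS>0$, so the Hessian of $U$ always has a positive eigenvalue, much as in Earnshaw's theorem. By \eqref{selfcons}, every critical point is then an unstable fixed point of the map $m\mapsto v_{\alpha,\EE}(\pi_m)$. We shall see that $\pi_m$ can still be stable for \eqref{PDE}.
\end{remark}

\subsection{Linearization of the PDE \eqref{PDE}}

From now on $\eps>0$, $m=\eps e_d$ and $\pi=\pi_m$. A subscript $0$ on a function space indicates zero mean with respect to $\pi$. We put $y=(v-m)/\eps$, so that $|y|\ge1$, and
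\[
G=\eps\nabla_m\log\pi_m=\frac{s\,y}{|y|^2}+\bar G\,,\qquad\bar G=-\int\frac{s\,y}{|y|^2}\,d\pi\,.
\]
For $z$ outside the spectrum of $L$ on $L^2_0$, in particular for $z\in\CC_+$, define
\[
u_z=-(z-L)^{-1}LG\,,\qquad D[\omega](z)=\int\omega\,(I-y\otimes u_z)\,d\pi\,.
\]
Notice that the function $u_z:\Gamma\to\CC^d$ does not depend on $\omega$. The measure $\pi$ is stationary if $\int\omega y\,d\pi=0$. In that case, since $u_0=G$,
\begin{equation}\label{Hess}
D[\omega](0)=-(\kappa Z_m)^{-1}\nabla^2U(m)\,.
\end{equation}

\begin{lemma}\label{lemlin}
Suppose that $\int\omega y\,d\pi=0$, and write $\rho=\pi(1+u)$. The linearization $\mc A$ of \eqref{PDE} at $u=0$ is a finite rank perturbation of $L$ on $L^2_0$. Outside the spectrum of $L$, its eigenvalues are the zeros of $\det D[\omega]$, and their algebraic multiplicities are the orders of the zeros. Moreover $\dim\ker\mc A=\dim\ker D[\omega](0)$.
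\end{lemma}
\begin{proof}
To first order the consensus point is $m'=m+\eps\mc Bu$, where $\mc Bu=\int\omega yu\,d\pi/\int\omega\,d\pi$. Since $L^*_{m'}\rho=L^*_{m'}(\rho-\pi_{m'})$, we obtain $\mc Au=L(u-G\cdot\mc Bu)$. Hence
\[
(z-\mc A)u=(z-L)(u-u_z\cdot\mc Bu)\,.
\]
The perturbation determinant is thus a constant multiple of $\det D[\omega](z)$, and the claim on multiplicities is the Weinstein--Aronszajn formula \cite[Section IV.6]{Kato}. The same identity shows that $\mc B$ maps $\ker\mc A$ bijectively onto $\ker D[\omega](0)$.
\end{proof}

\section{Construction of the cost}\label{seccost}

In this section $o(1)$ refers to the limit $\eps\to0$, and $\Lambda=\log(1/\eps)$. Near $v_0$ we use the coordinates $x=(v^1,\dots,v^n)/\eps$. On $\RR^n$ put
\[
\bar y=(x,-1)\,,\qquad d\bar\pi=\bar Z^{-1}|\bar y|^{-s}dx\,,\qquad\bar Z=\int_{\RR^n}|\bar y|^{-s}dx\,.
\]
Since $\theta>1$, dominated convergence gives $\eps^\theta Z_m\to\bar Z$, and $\int\varphi(y)d\pi\to\int\varphi(\bar y)d\bar\pi$ for continuous $\varphi$ of at most linear growth. Likewise $\int r^ad\pi\le C\eps^a$ for $0<a<\theta$, so $\int r^2d\pi=o(\eps)$. Integrating $\partial_i(x_j|\bar y|^{-s})$ over $\RR^n$, and using parity and the trace, we find
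\begin{equation}\label{moments}
s\int\frac{\bar y\otimes\bar y}{|\bar y|^2}\,d\bar\pi=\diag(I_n,\theta)\,,\qquad\int\bar y\,d\bar\pi=-e_d\,,\qquad\bar G\to\theta e_d\,.
\end{equation}

\subsection{Response of the tail}

For $z\in\CC_+$ let $\beta=\beta(z)$ be the root of $\beta^2+\theta\beta=z$ with $\re\beta\ge0$. Then $|\beta|\le|z|/\theta$. Taking real parts gives $(\operatorname{Im}\beta)^2\le(\re\beta)^2+\theta\re\beta$, and therefore
\begin{equation}\label{beta}
\re\beta\ge c\min(1,|z|^2)\,,\qquad|\beta|\ge c\min(1,|z|)\,.
\end{equation}

\begin{lemma}\label{lemresp}
For small $\eps$ the following statements hold.
\begin{itemize}
\item[(i)] $|u_z|\le C$ and $|u_z-G|\le C|z||y|$ for $z\in\CC_+$.
\item[(ii)] On a disc $|z|\le c/\Lambda$, the function $u_z$ is holomorphic in $z$ and $|u_z|\le C$.
\item[(iii)] For each $\tau_0\in(0,1)$, uniformly for $z\in\CC_+$ and $|y|\ge e^{\tau_0\Lambda}$, one has $u_z=\theta|y|^{-\beta(z)}e_d+o(1)$.
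\item[(iv)] Uniformly for $z\in\CC_+$, one has $D[1](z)=\diag\big(\frac{z}{z+\kappa}I_n,1\big)+o(1)$.
\end{itemize}
\end{lemma}
\begin{proof}
We proceed in four steps.

\step{1} We prove (i) and (ii). Lemma \ref{lemLyap} gives $L(\mc V/\eps)\le-c\mc V/\eps+C$ on all of $\Gamma$. In the coordinates $x$, the coefficients of $L$ converge in $\mc C^\infty_{\rm loc}$ to those of $(1+|x|^2)\Delta-\kappa x\cdot\nabla$. Hence, for each $R$, the transition density at time one in these coordinates is bounded below on $\{|y|\le R\}^2$, uniformly for small $\eps$. Under such a drift condition and minorization, Harris' theorem \cite{HM} gives exponential convergence in the supremum norm with weight $1+\mc V/\eps$, with constants depending only on those in the two conditions. That is,
\begin{equation}\label{Harris}
|e^{tL}\varphi|\le Ce^{-ct}|y|\,\|\varphi\|_\infty\qquad\text{for }\varphi\in L^\infty_0\,.
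\end{equation}
Let $X_t$ be the diffusion generated by $L$ and let $\mathsf T$ be its hitting time of $\{|y|\le R_0\}$. The function $C\mc V-\eps/r$ is bounded, so \eqref{Lyap} and Dynkin's formula yield
\begin{equation}\label{occ}
\sup_{v\in\Gamma}\BE_v\int_0^{\mathsf T}W(X_t)\,dt\le C\,.
\end{equation}
Since $G-\bar G$ is homogeneous of degree $-1$ in $y$, we have $|LG|\le C\eps/r\le CW$. The strong Markov property at $\mathsf T$, together with \eqref{Harris} and \eqref{occ}, gives $\int_0^\infty|e^{tL}LG|dt\le C$ on $\Gamma$. Now (i) follows from this bound, \eqref{Harris} and
\[
u_z=-\int_0^\infty e^{-zt}e^{tL}LG\,dt=G-z\int_0^\infty e^{-zt}e^{tL}G\,dt\,.
\]
By \eqref{Harris}, the norm of $L^{-1}$ on $L^\infty_0$ is at most $\int_0^\infty\min(1,Ce^{\Lambda-ct})dt\le C\Lambda$. As $u_z=(I-zL^{-1})^{-1}G$, we obtain (ii).

\step{2} We prove (iii) for $|z|\le\Lambda^{-1/4}$. Put $E_z=u_z-G+\bar G(1-|y|^{-\beta})$. By \eqref{power} we have $(z-L)|y|^{-\beta}=O(|z|W)$, and so
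\[
(z-L)E_z=-z(G-\bar G)-\bar G\,(z-L)|y|^{-\beta}=O(|z|W)\,.
\]
By (i), $E_z=O(|z|)$ on $\{|y|\le R_0\}$. Dynkin's formula for $e^{-zt}E_z(X_t)$ and \eqref{occ} give $|E_z|\le C|z|$ everywhere. Thus $|u_z-\bar G|y|^{-\beta}|\le C|z|+s/|y|$, and we conclude by \eqref{moments}.

\step{3} We prove (iii) for $|z|\ge\Lambda^{-1/4}$. By \eqref{beta}, the term $|y|^{-\beta}$ is $o(1)$ in the region considered, so we must show that $u_z=o(1)$ there. Let $u$ be a component of $u_z$. It is bounded and satisfies $Lu=zu+O(\eps/r)$, whence
\begin{equation}\label{subsol}
L|u|^2\ge2r^2|\nabla_\Gamma u|^2-C\eps/r\,.
\end{equation}
Let $d\mu=r^{-n}dS=Z_mr^\theta d\pi$, and note that $\int Wd\mu\le C$. By \eqref{power}, $|Lr^\theta|\le CWr^\theta$. The symmetry of $L$ then gives $|\int L|u|^2d\mu|\le C$, and \eqref{subsol} implies $\int r^2|\nabla_\Gamma u|^2d\mu\le C$. An integration by parts shows that
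\[
z\int|u|^2d\mu=-\int r^2|\nabla_\Gamma u|^2d\mu-\theta\int\bar u\,r\,\nabla_\Gamma r\cdot\nabla_\Gamma u\,d\mu+O(1)\,.
\]
So $|z|\|u\|^2_{L^2(\mu)}\le C+C\|u\|_{L^2(\mu)}$, and hence $\int|u|^2d\mu\le C\Lambda^{1/2}$.

The region $e^{\tau_0\Lambda/2}\le|y|\le e^{\tau_0\Lambda}$ contains at least $c\Lambda$ disjoint annuli $\{\varrho/2<r<2\varrho\}$. On one of them $\int|u|^2d\mu\le C\Lambda^{-1/2}$. After a dilation by $1/\varrho$, the operator $L$ is uniformly elliptic with bounded coefficients on this annulus, and $\mu$ is comparable to Lebesgue measure. The local maximum principle \cite[Theorem 9.20]{GT} bounds a subsolution in the interior by its $L^1$ norm and its source term. Applied to \eqref{subsol}, it gives
\[
\sup_{r=\varrho}|u|^2\le C\big(\Lambda^{-1/2}+\eps/\varrho\big)\,.
\]
On $\{r\ge\varrho\}$ we have $L\log\mc V\le-c$, so $|u|^2-C(\eps/\varrho)\log\mc V$ is a subsolution there. Since $\eps/\varrho\le\eps^{\tau_0/2}$, the maximum principle yields $|u|^2\le C(\Lambda^{-1/2}+\Lambda\eps^{\tau_0/2})$ on $\{r\ge\varrho\}$. This proves (iii).

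\step{4} We prove (iv). For the position vector $v$ we compute
\[
(L+\kappa)v=-r^2\Delta\gamma\nabla\gamma+\kappa(\nabla\gamma\cdot v)\nabla\gamma+\kappa\eps P(v)e_d=O(r^2)\,.
\]
We test the equation $zu_z=L(u_z-G)$ with $v/\eps=y+e_d$. The functions $u_z$ and $G$ are bounded and have zero mean, and $\int r^2d\pi=o(\eps)$. Therefore
\[
(z+\kappa)\int y\otimes u_z\,d\pi=\kappa\int y\otimes G\,d\pi+o(1)\,.
\]
By \eqref{moments}, $\int y\otimes G\,d\pi\to\diag(I_n,0)$, which completes the proof.
\end{proof}

\subsection{The weight on the cloud}

Let $w$ be a smooth function on $\RR^n$ which is constant outside a compact set. We denote by $w^\eps$ the function on $\Gamma$ equal to $w(x)$ near $v_0$ and to that constant elsewhere. For $e\in\RR^d$ define
\[
q_e(y)=|y|^s\partial_e^3|y|^{-\kappa}=\kappa s\Big(\frac{3|e|^2\,e\cdot y}{|y|^2}-\frac{(s+2)(e\cdot y)^3}{|y|^4}\Big)\,,
\]
\[
b[w]=\int w\bar y\,d\bar\pi\,,\qquad S[w]=\int w\Big(I-s\frac{\bar y\otimes\bar y}{|\bar y|^2}\Big)d\bar\pi\,,\qquad Q_e[w]=\int w\,q_e(\bar y)\,d\bar\pi\,.
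\]
By \eqref{moments} and Lemma \ref{lemresp} (i), (iv), we have $S[1]=(1-\theta)e_d\otimes e_d$ and
\begin{equation}\label{Dcore}
D[w^\eps](z)=S[w]-\theta\,b[w]\otimes e_d+O(\langle z\rangle)+o(1)\quad\text{on }\CC_+\,,\qquad\langle z\rangle:=\min(1,|z|)\,.
\end{equation}

\begin{lemma}\label{lemcore}
There are $w\in1+\mc C_c^\infty(\RR^n)$ with $w\ge1/2$, and $e\in\RR^d$ with $e\cdot e_1=1$, such that
\[
\ker S[w]=\RR e\,,\qquad Q_e[w]\ne0\,,\qquad\sup_{z\in\CC_+}\|D[w^\eps](z)^{-1}\|\le C\quad\text{for small }\eps\,.
\]
There is also $\tilde w\in\mc C_c^\infty(\RR^n)$ with $S[\tilde w]=e_1\otimes e_1$.
\end{lemma}
\begin{proof}
We claim that, as $w$ ranges over $\mc C^\infty_c$, the symmetric matrix $S[w]$, the first $n$ components $b'[w]$ of $b[w]$, and the number $Q_{e_1}[w]$ can be prescribed arbitrarily. Otherwise there would be a nontrivial relation
\[
\tr A-s\,\bar y^TA\bar y/|\bar y|^2+a\cdot x+a'q_{e_1}(\bar y)=0\qquad\text{on }\RR^n\,,
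\]
with $A$ symmetric. Since $1+|x|^2$ does not divide $x_1^3$, we get $a'=0$. Growth at infinity gives $a=0$. By homogeneity $sA=(\tr A)I$, and $s\ne d$ forces $A=0$. This proves the claim and provides $\tilde w$. We now choose $w_1,w_2\in\mc C_c^\infty$ with
\begin{align*}
S[w_1]&=e_1\otimes e_d+e_d\otimes e_1\,,&\theta b'[w_1]&=\Big(1+\frac{\theta}{\theta-1}\Big)e_1\,,&Q_{e_1}[w_1]&=1\,,\\
S[w_2]&=\diag\Big(\frac1{1-\theta},I_{n-1},0\Big)\,,&b'[w_2]&=0\,,
\end{align*}
and put $w=1+\eta w_1+\eta^2w_2$ for a small $\eta>0$.

The kernel of $S[w]$ is spanned by $e=e_1+\frac{\eta}{\theta-1}e_d$. In $Q_e[1]$, every term containing a derivative in $x_1$ integrates to zero, so $Q_e[1]=O(\eta^3)$. Hence $Q_e[w]=\eta+O(\eta^2)\neq0$.

Next apply Lemma \ref{lemresp} (iv) to the constant and \eqref{Dcore} to $w_1,w_2$. In blocks of sizes $n$ and $1$,
\[
D[w^\eps](z)=\begin{pmatrix}\frac{z}{z+\kappa}I_n+\eta^2\diag\big(\frac1{1-\theta},I_{n-1}\big)&-\frac{\theta}{\theta-1}\eta e_1\\[3pt]\eta e_1^T&1+O(\eta)\end{pmatrix}+O(\eta\langle z\rangle)+o(1)\,.
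\]
The Schur complement of the lower right entry is
\[
\Big(\frac{z}{z+\kappa}+\eta^2\Big)I_n+O\big(\eta\langle z\rangle+\eta^3\big)+o(1)\,.
\]
Since $\re\frac z{z+\kappa}\ge0$ on $\CC_+$, the scalar factor has modulus at least $c(\langle z\rangle+\eta^2)$. Fixing $\eta$ small and then taking $\eps$ small, we obtain a uniformly bounded inverse.
\end{proof}

\subsection{The weight along the tail}

The next theorem is the central step of the paper.

\begin{theorem}\label{thmnil}
Let $k\ge1$. For every sufficiently small $\eps$ there are positive smooth weights $\omega_a$, depending affinely on $a$ near a point $a^\eps\in\RR^k$, such that $\int\omega_ay\,d\pi=0$ for all $a$ and the following hold.
\begin{itemize}
\item[1.] The function $\det D[\omega_{a^\eps}]$ has a zero of order $k$ at $z=0$ and no other zero in $\CC_+$.
\item[2.] The map $a\mapsto\big(\partial_z^j\det D[\omega_a](0)\big)_{0\le j<k}$ is a local diffeomorphism at $a^\eps$.
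\item[3.] For $a=a^\eps$, the kernel of $\nabla^2U(m)$ is a line $\RR e^\eps$, and $\partial^3_{e^\eps}U(m)\ne0$.
\end{itemize}
\end{theorem}
\begin{proof}
The parameter $a=(a_0,\dots,a_{k-1})$ ranges over a small ball about $0$ which does not depend on $\eps$. All limits below are uniform in $a$.

\step{1} We define the limiting characteristic function. With the notation of Lemma \ref{lemcore}, put
\[
w_a=w+a_0\tilde w\,,\qquad b_a=b[w_a]\,,\qquad\bar D_a=S[w_a]-\theta b_a\otimes e_d\,.
\]
For small $a$, the matrices $D[w_a^\eps](z)$ still have uniformly bounded inverses on $\CC_+$. By \eqref{Dcore}, $\bar D_a$ is invertible. Set $\ell_a^T=\theta e_d^T\bar D_a^{-1}$. Then
\begin{equation}\label{static}
1+\ell_a\cdot b_a=\det S[w_a]/\det\bar D_a\,.
\end{equation}
The right-hand side depends only on $a_0$. It has a simple zero at $a_0=0$, because $\ker S[w]=\RR e$ and $e^TS[\tilde w]e=1$. Moreover $e^T\bar D_0=-\theta(e\cdot b_0)e_d^T$, so $\ell_0$ is a nonzero multiple of $e$. In particular $l:=\ell_0\cdot e_1\ne0$.

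Write $\hat K(\zeta)=\int e^{-\zeta\tau}K(\tau)d\tau$, and fix a probability density $\chi\in\mc C_c^\infty(0,1/k)$. We define a function $K_a$ and a vector $f_a$ by
\[
l\,\hat K_a=1-(1-\hat\chi)^k-\sum_{j=1}^{k-1}a_j\hat\chi(1-\hat\chi)^j\,,\qquad f_a=-b_a-e_1/l\,.
\]
The first expression is a polynomial in $\hat\chi$ of degree at most $k$ without constant term. So $K_a$ is smooth, it is supported in a fixed compact subset of $(0,1)$, and $\hat K_a(0)=1/l$. Put
\[
\Phi_a(\zeta)=1-\ell_a\cdot\big(\hat K_a(\zeta)e_1+e^{-\zeta}f_a\big)\,.
\]
Then $\Phi_a(0)$ equals \eqref{static}. For $a_0=0$ we have $\ell_a\cdot f_a=0$, so that
\[
\Phi_a=(1-\hat\chi)^k+\sum_{j=1}^{k-1}a_j\hat\chi(1-\hat\chi)^j\,.
\]
The function $1-\hat\chi$ has a simple zero at $0$. It has no other zero in $\CC_+$ and tends to $1$ at infinity there. Consequently $\Phi_0$ has a zero of order $k$ at $0$, and $|\Phi_0|$ is bounded below on $\CC_+$ outside any neighborhood of $0$. Furthermore, the Jacobian of $a\mapsto(\Phi_a^{(j)}(0))_{j<k}$ at $a=0$ is triangular and invertible.

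\step{2} We define the weight. Choose $\bar K\in\mc C_c^\infty(0,1)$ with $\bar K\ge|K_a|$ for all $a$. With $\tau=\Lambda^{-1}\log|y|$, put
\[
\omega_a^{\rm tail}=\frac{n\bar Z}{|\mathbb S^{n-1}|\,\Lambda}\,|y|^{\theta-1}\Big(\bar K(\tau)+K_a(\tau)\frac{y\cdot e_1}{|y|}\Big)\ \ge0\,.
\]
On its support we have $\eps^{1-\tau_0}\le r\le\eps^{\tau_0}$ for some $\tau_0>0$. There, uniformly, with $\hat x=x/|x|\in\mathbb S^{n-1}$,
\[
y/|y|=(\hat x,0)+o(1)\,,\qquad\bar Z\Lambda^{-1}|y|^\theta d\pi=(1+o(1))\,d\tau\,d\hat x\,.
\]
(For $n=1$, $d\hat x$ is the counting measure on two points.) Thus, for bounded $\varphi$,
\begin{equation}\label{tail}
\int\omega_a^{\rm tail}\,y\,\varphi(\tau)\,d\pi=e_1\int_0^1K_a\varphi\,d\tau+o(1)\|\varphi\|_\infty\,.
\end{equation}

Since $f_0\cdot e_d=\int w\,d\bar\pi>0$, the vector $f_0$ has positive coordinates in some basis of $\RR^d$ whose members have a positive last component. The ray from $v_0$ along each member enters the bounded domain enclosed by $\Gamma$, and so it meets $\Gamma$ again. Let $\psi_1,\dots,\psi_d\ge0$ be narrow smooth bumps at these intersection points. The vectors $g_i=\bar Z^{-1}\int\psi_i\,v|v|^{-s}dS$ form a basis in which all $f_a$ have positive coordinates, and $\int\eps^{1-\theta}\psi_i\,y\,d\pi\to g_i$. We define
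\begin{equation}\label{weight}
\omega_a=w_a^\eps+\omega_a^{\rm tail}+\eps^{1-\theta}\sum_{i=1}^dc_i\psi_i\,,
\end{equation}
where the $c_i$ are determined by the linear system $\int\omega_ay\,d\pi=0$. They are affine in $a$. By \eqref{tail} they converge to the coordinates of $f_a$, so they are positive for small $\eps$. We also have
\begin{equation}\label{mass}
\int\omega_a|y|\,d\pi\le C\,,\qquad\int(\omega_a-w_a^\eps)\,d\pi=o(1)\,,
\end{equation}
the latter because $|y|\to\infty$ on the support of $\omega_a-w_a^\eps$.

\step{3} We compute the determinant. Let $z\in\CC_+$ and $\zeta=\Lambda\beta(z)$. If $|z|\le\Lambda^{-1/4}$, then $\beta=o(1)$. Otherwise $\re\zeta\ge c\Lambda^{1/2}$ by \eqref{beta}. In both cases $|y|^{-\beta}=e^{-\zeta}r^{-\beta}=e^{-\zeta}+o(1)$ on the bumps. Lemma \ref{lemresp} (iii), \eqref{tail} and \eqref{mass} now give
\begin{equation}\label{Dfull}
D[\omega_a](z)=D[w_a^\eps](z)-\theta\big(\hat K_a(\zeta)e_1+e^{-\zeta}f_a\big)\otimes e_d+o(1)\,.
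\end{equation}
In the first case $D[w_a^\eps](z)=\bar D_a+o(1)$. In the second case the rank one term is $o(1)$ and $\Phi_a(\zeta)=1+o(1)$. Hence, uniformly on $\CC_+$,
\begin{equation}\label{det}
\det D[\omega_a](z)=\det D[w_a^\eps](z)\,\big(\Phi_a(\Lambda\beta(z))+o(1)\big)\,.
\end{equation}

\step{4} We choose $a^\eps$. Consider $\Phi_a^\eps(\zeta)=\det D[\omega_a](\theta\zeta/\Lambda)$. By Lemma \ref{lemresp} (ii) and \eqref{mass}, these functions are holomorphic and uniformly bounded on a fixed disc about $\zeta=0$. They are real for real $\zeta$, and they are polynomials of degree at most $d$ in $a$. For $\zeta>0$ they converge to $\det\bar D_a\,\Phi_a(\zeta)$, by \eqref{det}. By Vitali's theorem they converge on a smaller disc, with all derivatives in $(\zeta,a)$.

By Step 1 and the inverse function theorem, there are $a^\eps\to0$ such that $\Phi^\eps_{a^\eps}$ vanishes to order $k$ at $0$ and property 2 holds. By Hurwitz' theorem this is its only zero in a fixed disc, and its order is exactly $k$. It remains to consider $z\in\CC_+$ with $|z|\ge c/\Lambda$. There $|\Lambda\beta(z)|\ge c'>0$ by \eqref{beta}, and $\Phi_{a^\eps}\to\Phi_0$ uniformly on $\CC_+$. So \eqref{det} excludes further zeros, and property 1 is proved.

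By \eqref{Dfull}, the singular symmetric matrices $D[\omega_{a^\eps}](0)$ converge to $S[w]$. In view of \eqref{Hess}, the kernel of $\nabla^2U(m)$ is therefore spanned by a vector $e^\eps\to e$. Finally, \eqref{mass} gives
\[
-\eps Z_m^{-1}\partial^3_{e^\eps}U(m)=\int\omega_{a^\eps}\,q_{e^\eps}(y)\,d\pi\longrightarrow Q_e[w]\ne0\,,
\]
which proves property 3.
\end{proof}

\section{Large time behavior}\label{secdyn}

\subsection{Attractors of the PDE \eqref{PDE}}

We first recall some terminology. Invariant manifolds are of class $\mc C^{\mathfrak r}$, and closeness of vector fields is meant in $\mc C^{\mathfrak r}$ on compact sets. Here $\mathfrak r$ is finite but as large as we wish, so that losing finitely many derivatives does no harm. A compact invariant manifold without boundary is \emph{normally attracting} if the linearized flow contracts its normal bundle at a rate exceeding $\mathfrak r$ times all rates of expansion and contraction along the manifold. Such a manifold \emph{persists}: every sufficiently close vector field has a nearby normally attracting manifold, which is the maximal invariant set in a fixed neighborhood and carries a nearby vector field. The same holds for diffeomorphisms. We refer to Refs.~\cite{Fen,HPS}.

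\begin{definition}\label{defatt}
An attracting manifold of \eqref{PDE} is a compact invariant manifold $\mc M\subset H^1(\Gamma)$ of smooth positive probability densities, whose consensus points lie off $\Gamma$, such that:
\begin{itemize}
\item[(a)] $\dist_{H^1}(\rho_t,\mc M)\le Ce^{-ct}\dist_{H^1}(\rho_0,\mc M)$ for all $\rho_0$ of unit mass in an $H^1$-neighborhood of $\mc M$;
\item[(b)] the solution enters this neighborhood whenever $\rho_0$ is a probability measure in a suitable weak neighborhood of $\mc M$.
\end{itemize}
\end{definition}

For a real polynomial $p$ of degree $k\ge1$, we regard the scalar equation
\begin{equation}\label{ODE}
p(d/dt)\,\xi=\xi^2
\end{equation}
as a vector field in the variables $(\xi,\dot\xi,\dots,\xi^{(k-1)})\in\RR^k$. Rescaling $\xi$, we can always make $p$ monic.

\begin{lemma}\label{lemtransfer}
Let $\mc N$ be a normally attracting manifold of \eqref{ODE} and let $v_0\in\Gamma$. There is a smooth cost, which is a Morse function on $\Gamma$ with a unique global minimizer, such that \eqref{PDE} has an attracting manifold $\mc M$ diffeomorphic to $\mc N$. The cost can be chosen so that the vector field on $\mc M$, multiplied by a positive constant, is arbitrarily close to that on $\mc N$, and so that $\mc M$ lies in a given weak neighborhood of $\delta_{v_0}$.
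\end{lemma}
\begin{proof}
Let $p(z)=z^k+\sum_{j<k}p_jz^j$. Fix a small $\eps$ in Theorem \ref{thmnil}, so that $\pi$ is close to $\delta_{v_0}$. Constants may now depend on $\eps$. We use the weights $\omega_ae^{-\alpha h\cdot v}$, with $(a,h)\in\RR^k\times\RR^d$ near $(a^\eps,0)$.

\step{1} We reduce to a center manifold. With $\rho=\pi(1+u)$, equation \eqref{PDE} takes the form $\partial_tu=\mc Au+\mc R(u,a,h)$, where $\mc A$ is the linearization for $(a^\eps,0)$. The consensus point is a smooth function of $(u,a,h)$ for small $u\in L^2$. So $\mc R$ is smooth from $H^2_0\times\RR^{k+d}$ to $L^2_0$ near $(0,a^\eps,0)$, and it vanishes at that point together with $D_u\mc R$. The operator $\mc A$ has compact resolvent and generates an analytic semigroup. By maximal $L^2$-regularity and the implicit function theorem, the solution maps are smooth near $0$ in $H^1_0$.

By Lemma \ref{lemlin}, \eqref{Hess} and Theorem \ref{thmnil}, $\mc A$ has a single Jordan block of size $k$ at $0$, and the rest of its spectrum lies in $\{\re z\le-c\}$. Let $\Pi$ be the spectral projection onto this block. We apply the center manifold theorem for quasilinear equations in Hilbert spaces, see Ref.~\cite{Mie} and \cite[Chapter 2]{HI}. It provides a $\mc C^{\mathfrak r}$ map $\Psi(X,a,h)\in(I-\Pi)H^2_0$, defined for small $X\in\operatorname{ran}\Pi$, which vanishes at $(0,a^\eps,0)$ together with $D_X\Psi$. Its graph is locally invariant and contains all entire solutions that stay small.

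Let $h=0$. Then $X=0$ is an equilibrium of the reduced equation for every $a$. Let $z^k+\sum_{j<k}\mathsf c_j(a)z^j$ be the characteristic polynomial of its linear part. By Lemma \ref{lemlin} and the Weierstrass preparation theorem, it equals $\det D[\omega_a](z)$ times a nonvanishing analytic factor. By property 2 we may thus use the $\mathsf c_j$ as parameters. A Jordan block is cyclic, so after a linear change of variables depending smoothly on $a$ the reduced equation reads
\begin{equation}\label{reduced}
\dot X_j=X_{j+1}+O(|X|^2)\quad(j<k)\,,\qquad\dot X_k=-\sum_{j<k}\mathsf c_jX_{j+1}+O(|X|^2)\,.
\end{equation}

\step{2} We rescale. Let $\mathsf q$ be the coefficient of $X_1^2$ in the last equation at $a=a^\eps$. We claim that $\mathsf q\ne0$. Otherwise there is a curve $X(\varsigma)=(\varsigma,0,\dots,0)+O(\varsigma^2)$ along which the reduced vector field is $O(\varsigma^3)$. Let $\rho(\varsigma)$ be its lift to the center manifold, with consensus point $m(\varsigma)$. Then $L^*_{m(\varsigma)}\rho(\varsigma)=O(\varsigma^3)$, and hence $\rho(\varsigma)=\pi_{m(\varsigma)}+O(\varsigma^3)$. This shows that $m'(0)\ne0$ and, by \eqref{selfcons}, that $\nabla U(m(\varsigma))=O(\varsigma^3)$. One differentiation gives $m'(0)\in\RR e^\eps$. A second one, followed by the scalar product with $e^\eps$, gives $\partial^3_{e^\eps}U(m)=0$. This contradicts property 3.

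For small $\varsigma>0$ we now set
\[
\mathsf c_j=\varsigma^{k-j}p_j\,,\qquad X_j(t)=\mathsf q^{-1}\varsigma^{k+j-1}Y_j(\varsigma t)\,.
\]
Then \eqref{reduced} becomes
\[
\dot Y_j=Y_{j+1}+O(\varsigma)\quad(j<k)\,,\qquad\dot Y_k=-\sum_{j<k}p_jY_{j+1}+Y_1^2+O(\varsigma)\,,
\]
which is a small perturbation of \eqref{ODE}. Taking first $\varsigma$ and then $h$ small, we see that $\mc N$ persists. Let $\mc M$ be the lift of the perturbed manifold. Its points lie on entire solutions close to $\pi$, so by parabolic regularity they are smooth and positive. For almost every $h$, the cost is Morse by Sard's theorem. For almost every $h$ its minimizer is also unique, since the minimal value is a concave, hence almost everywhere differentiable, function of $h$. We take such an $h$.

\step{3} We prove attraction. The function $u^\perp=(I-\Pi)u-\Psi(\Pi u)$ satisfies
\[
\partial_tu^\perp=\mc Au^\perp+(I-\Pi-D_X\Psi\,\Pi)\big(\mc R(u)-\mc R(u-u^\perp)\big)\,.
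\]
As long as $u$ is small in $H^1$, the function $u-u^\perp=\Pi u+\Psi(\Pi u)$ is small in $H^2$. We use the identity
\[
L^*_{m'}\rho-L^*_{\tilde m}\tilde\rho=L^*_{m'}(\rho-\tilde\rho)+(L^*_{m'}-L^*_{\tilde m})\tilde\rho
\]
with $\tilde\rho=\pi(1+u-u^\perp)$, where $m',\tilde m$ are the consensus points of $\rho,\tilde\rho$. It shows that $\|\mc R(u)-\mc R(u-u^\perp)\|_{L^2}$ is at most a small multiple of $\|u^\perp\|_{H^2}$. Maximal regularity on the stable subspace of $\mc A$ then gives
\[
\sup_te^{ct}\|u^\perp(t)\|_{H^1}+\|e^{ct}u^\perp\|_{L^2(dt;H^2)}\le C\|u^\perp(0)\|_{H^1}\,.
\]
The component $\Pi u$ solves the reduced equation up to an error $O(\|u^\perp\|_{H^2})$, and the perturbed manifold is exponentially stable for that equation. By Gronwall's inequality, a solution starting close to $\mc M$ stays close to it and satisfies (a).

For (b), let $\rho_0^j$ converge weakly to $\rho_0\in\mc M$. By the coupling estimate in \cite[proof of Theorem 2.2, Step 4]{FHPS1}, $\rho^j_t\to\rho_t$ in the Wasserstein distance $W_2$, uniformly on $[0,1]$. So for large $j$ the consensus points stay away from $\Gamma$ on $[0,1]$, and parabolic smoothing bounds $\rho_1^j$ in $H^2$. Hence $\rho_1^j\to\rho_1$ in $H^1$. Since $\mc M$ is compact, (b) follows.
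\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thmmain}
Let Assumption \ref{asu} hold and let $v_0\in\Gamma$. Each of the following occurs as an attracting manifold of \eqref{PDE}, in any given weak neighborhood of $\delta_{v_0}$, for some smooth cost which is a Morse function on $\Gamma$ with a unique global minimizer:
\begin{itemize}
\item[1.] a single stationary state with a smooth positive density;
\item[2.] a nonconstant periodic orbit;
\item[3.] given a smooth vector field $F$ on a closed manifold $M$ and $\eta>0$, a manifold $\TT^J\times M$, with $J\ge1$, on which the dynamics is \eqref{skew}, where $\|f\|_{\mc C^1}+\|g\|_{\mc C^1}<\eta$ and $\dot\phi$ never vanishes.
\end{itemize}
In cases 2 and 3, for every $\rho_0$ in a nonempty weakly open set of probability measures, the consensus point $v_{\alpha,\EE}(\rho_t)$ has no limit as $t\to\infty$.
\end{theorem}
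\begin{proof}
For case 1, apply Lemma \ref{lemtransfer} with $p(z)=z+1$ and $\mc N=\{0\}$. For cases 2 and 3, apply it to the manifolds given by Lemma \ref{lemODE} in the Appendix.

Suppose that a solution is attracted to $\mc M$ and that its consensus point converges to some $m_\infty$. Its limit set is a nonempty compact invariant subset of $\mc M$, on which the consensus point equals $m_\infty\notin\Gamma$. Solutions in this set satisfy $\partial_t\rho=L^*_{m_\infty}\rho$, so the set contains the rest point $\pi_{m_\infty}$. In cases 2 and 3, $\mc M$ has no rest point.
\end{proof}

\begin{remark}
By \eqref{weight}, the global minimizer lies in one of the bumps $\psi_i$, at a distance from $v_0$ which does not shrink with $\eps$. So these attractors trap the swarm away from the minimizer.
\end{remark}

\subsection{Growth in time of the mean-field estimate \eqref{MF}}

\begin{theorem}\label{thmMF}
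Under Assumption \ref{asu}, there are a cost and an attracting manifold $\mc M$ as in Theorem \ref{thmmain} with the following property. Let $\rho_0$ be any smooth positive probability density sufficiently close to $\mc M$ in $H^1$. Suppose that \eqref{MF} holds with some function $\mathsf K$, for all $N$ and $t$ and all smooth initial densities in some $H^1$-neighborhood of $\rho_0$. Then
\[
\limsup_{t\to\infty}\frac1t\log\mathsf K(t)>0\,.
\]
\end{theorem}
\begin{proof}
Let $F$ generate the geodesic flow on the unit tangent bundle of a closed hyperbolic surface. Its time-one map multiplies the unstable, flow and stable directions by $e$, $1$ and $e^{-1}$. Let $\mc M$ be given by case 3 of Theorem \ref{thmmain}, with $\eta$ small.

\step{1} We show that all solutions near $\mc M$ depend sensitively on their initial data. At a point of $\mc M$, decompose a perturbation $w\in H^1$ of zero mass as $w_1+w_2+w_3$. Here $w_1$ lies along the unstable direction of $F$, $w_2$ lies along the torus, flow and stable directions, and $w_3$ is orthogonal to $\mc M$.

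The derivative of the time-$1/\delta$ map of \eqref{skew} differs by $o(1)$, as $\eta\to0$, from the one for $f=g=0$. So it maps the tangent cone $\{|w_2|\le|w_1|\}$ into $\{|w_2|\le|w_1|/2\}$, and it at least doubles $|w_1|$ on that cone. The same is true of its iterates. By Definition \ref{defatt} (a), the derivative of some iterate $\mc S$ also reduces $|w_3|$ by at least a factor $2$. For large $R$, it follows that $D\mc S$ maps the cone
\[
\{|w_2|+R|w_3|\le|w_1|\}\quad\text{into}\quad\{|w_2|+R|w_3|\le0.9\,|w_1|\}\,,
\]
and multiplies $|w_1|$ by at least $3/2$ there. Extend the decomposition continuously to a neighborhood of the compact set $\mc M$. By continuity, invariance and uniform expansion of the cone hold in a smaller neighborhood, and by (a) the orbit of $\rho_0$ stays in it.

The projection $\Pi$ is injective on the tangent spaces of $\mc M$, and it is given by integration against a vector $\varphi$ of smooth functions, the generalized eigenfunctions of the adjoint of $\mc A$. For large $R$ we thus have $|\int\varphi w\,dS|\ge c|w_1|$ on the cone. Choose a smooth $w$ in the interior of the cone at $\rho_0$, and let $\rho^\varsigma_t$ be the solution with initial datum $\rho_0+\varsigma w$. Along the times corresponding to the iterates of $\mc S$,
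\begin{equation}\label{sens}
\Big|\frac{d}{d\varsigma}\Big|_{\varsigma=0}\int\varphi\,d\rho^\varsigma_t\Big|\ge ce^{ct}\,.
\end{equation}

\step{2} We use Le Cam's two-point argument. Let $\varsigma=N^{-1/2}$, and let $\BE,\BE'$ be the expectations for \eqref{SDE} with initial laws $\rho_0,\rho_0^\varsigma$. The likelihood ratio of the two particle systems has second moment $(1+N^{-1}\int w^2/\rho_0\,dS)^N\le C$. Put $\varphi_N=\int\varphi\,d\rho_t^N$. For large $N$, \eqref{MF} and the independence of the $\overline V^i_t$ give
\[
\BE\Big|\varphi_N-\int\varphi\,d\rho_t\Big|^2+\BE'\Big|\varphi_N-\int\varphi\,d\rho^\varsigma_t\Big|^2\le\frac{C(1+\mathsf K(t))}N\,.
\]
By the Cauchy--Schwarz inequality,
\[
\Big|\int\varphi\,d(\rho^\varsigma_t-\rho_t)\Big|\le\BE'\Big|\varphi_N-\int\varphi\,d\rho^\varsigma_t\Big|+\BE'\Big|\varphi_N-\int\varphi\,d\rho_t\Big|\le C\varsigma\sqrt{1+\mathsf K(t)}\,,
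\]
with $C$ independent of $t$ and $N$. Dividing by $\varsigma$, letting $N\to\infty$ and using \eqref{sens} completes the proof.
\end{proof}

\section{Conclusions}

The embedded barycenter gives CBO on hypersurfaces non-Dirac stationary states, which are described by a Riesz potential. Near them the mean-field equation can have stable equilibria, stable oscillations and chaotic attractors, on every closed hypersurface and for arbitrarily weak noise. Hence no smallness condition on $\sigma>0$ that is independent of the cost can guarantee convergence of the consensus point, even for a dense set of initial laws.

Our costs are specially designed and have narrow wells. The attractors are small and lie close to a Dirac mass. We make no claim about typical costs, about the uniform initial law, or about the limit $t\to\infty$ for a fixed number of particles. The strong noise range $2\lambda\le(d-2)\sigma^2$ is not covered.

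\section{Appendix}

For completeness we prove the property of \eqref{ODE} used above. It is an auxiliary statement, unrelated to CBO, and its proof follows the realization method of Refs.~\cite{Pol,Vak}.

\begin{lemma}\label{lemODE}
Let $F$ be a smooth vector field on a closed manifold $M$ and let $\eta>0$. For some real polynomial $p$, equation \eqref{ODE} has a normally attracting manifold $\TT^J\times M$, with $J\ge1$, on which the dynamics is \eqref{skew}, where $\|f\|_{\mc C^1}+\|g\|_{\mc C^1}<\eta$ and $\dot\phi$ never vanishes. If $M$ is a point, one can take $J=1$.
\end{lemma}
\begin{proof}
We first realize $F$ in a system of the form
\begin{equation}\label{net}
\dot I_j=\mc K_j(I):=I_j\Big(\mu_j+\sum_{l=1}^Ja_{jl}I_l+c_jI_j^2\Big)\,,\qquad I\in(0,\infty)^J\,,
\end{equation}
with real coefficients. We then obtain \eqref{net} as an amplitude equation of \eqref{ODE}.

\step{1} We find a system \eqref{net} with a normally attracting copy of $M$ carrying a vector field close to $F$. If $M$ is a point, take $\dot I=I(1-I)$. In general, embed $M$ in an open positive orthant and extend $F$ to a tubular neighborhood, with a strong normal contraction. By polynomial approximation and persistence we may replace the extension by $\dot x_i=x_iP_i(x)$, with polynomials $P_i$.

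Products can be written as differences of squares. So there are finitely many affine functions $l_j(x,w_1,\dots,w_{j-1})$ such that, on setting $w_j=l_j^2$ recursively, each $P_i(x)$ equals an affine function $\tilde P_i(x,w)$. Adding a constant to $l_j$ does not change the span of $1,x,w_1,\dots,w_j$, so we may assume $l_j>0$ near $M$. Consider
\[
\dot x_i=x_i\tilde P_i(x,w)\,,\qquad\epsilon\dot u_j=u_j\big(u_j^2-w_j-C(u_j-l_j)\big)\,,\qquad\epsilon\dot w_j=w_j(u_j-l_j)\,.
\]
This is of the form \eqref{net}. The fast equations have the equilibrium $u_j=l_j$, $w_j=l_j^2$. Their Jacobian there is block triangular, with $2\times2$ blocks of trace $l_j(2l_j-C)$ and determinant $l_j^3$. It is therefore stable for large $C$. By Fenichel's theorem \cite{Fen2}, for small $\epsilon$ there is a slow manifold over a neighborhood of $M$, attracting at a rate of order $1/\epsilon$, whose vector field tends to $(x_iP_i)_i$. Persistence gives the claim.

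\step{2} Let $0=\nu_0<\nu_1<\dots<\nu_q$. We show that a real polynomial of degree at least $2q+1$, with all roots in $\{\re z<0\}$, can take any prescribed positive value at $0$ and any prescribed nonzero values at $i\nu_1,\dots,i\nu_q$. For $\zeta_0>0$, $\re\zeta_j>0$ and $\epsilon>0$, put
\[
h(z)=\epsilon^{-1}(z+\epsilon\zeta_0)\prod_{j=1}^q(z-i\nu_j+\epsilon\zeta_j)(z+i\nu_j+\epsilon\bar\zeta_j)\,,\qquad h_0(z)=z\prod_{j=1}^q(z^2+\nu_j^2)\,.
\]
The value $h(i\nu_j)$ extends smoothly to $\epsilon=0$, where it equals $\zeta_jh_0'(i\nu_j)$, and $h_0'(0)>0$. Every nonzero complex number has a cube root with positive real part. By the implicit function theorem, $h^3$ takes the prescribed values for small $\epsilon$ and suitable $\zeta$.

\step{3} Fix rationally independent $\varpi_1,\dots,\varpi_J>0$ and a large $R$. We call $\mathbf n\cdot\varpi$, for $\mathbf n\in\mathbb Z^J$, a frequency of order $|\mathbf n|_1$, and write $H(\nu)=1/p(i\nu)$. By Step 2 we can choose $p=h^3\prod_j(z^2+\varpi_j^2)$ so that, for $j\ne l$,
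\[
p'(i\varpi_j)=i\,,\quad H(0)=1\,,\quad H(2\varpi_j)=-2\,,\quad H(\varpi_j\pm\varpi_l)=-\tfrac12\,,\quad H(3\varpi_j)=1+\tfrac{iRc_j}{48}\,,
\]
and so that $H=1$ at the remaining positive frequencies of orders $3$ and $4$.

Equation \eqref{ODE} has a center manifold of dimension $2J$ at the origin, and all other directions are stable. On it we use coordinates $A\in\CC^J$ in which the vector field $\mc X$ has the Poincar\'e--Dulac normal form
\begin{equation}\label{NF}
\dot A_j=A_j\Big(z_j+\sum_lb_{jl}|A_l|^2+\sum_{l\le l'}b_{jll'}|A_l|^2|A_{l'}|^2\Big)+O(|A|^6)\,,
\end{equation}
with $z_j=i\varpi_j$. Expand $\xi=\xi_1+\xi_2+\cdots$ in homogeneous polynomials of $(A,\bar A)$. We normalize so that $\xi_1=\sum_j(A_j+\bar A_j)$ and $\xi_3,\xi_5$ contain no monomials of frequency $\pm\varpi_j$, since these can be absorbed in $A_j$. The coefficients are then determined by $p(\mc X)\xi=\xi^2$.

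At order two, $\xi_2$ is obtained from $\xi_1^2$ by multiplying each monomial by the value of $H$ at its frequency. The resonant terms of $2\xi_1\xi_2$ give
\begin{equation}\label{cubic}
\begin{aligned}
p'(i\varpi_j)\,b_{jj}&=4H(0)+2H(2\varpi_j)\,,\\
p'(i\varpi_j)\,b_{jl}&=4\big(H(0)+H(\varpi_j+\varpi_l)+H(\varpi_j-\varpi_l)\big)\qquad(l\ne j)\,.
\end{aligned}
\end{equation}
With our choices all these coefficients vanish. Hence $\xi_3$ and $\xi_4$ are obtained by the same multiplication rule from $2\xi_1\xi_2$ and $2\xi_1\xi_3+\xi_2^2$. Moreover $ib_{jll'}$ is the coefficient of $A_j|A_l|^2|A_{l'}|^2$ in $2\xi_1\xi_4+2\xi_2\xi_3$.

The number $R$ enters only through the terms $-4H(3\varpi_j)A_j^3$ of $\xi_3$ and their conjugates. Among the $b_{jll'}$ it therefore affects only the $b_{jjj}$. Such a term contributes $16H(3\varpi_j)A_j^3\bar A_j$ to $\xi_4$, and so it contributes $(32+16)H(3\varpi_j)$ to $ib_{jjj}$. Thus $b_{jjj}-Rc_j$ and all other $b_{jll'}$ are independent of $R$.

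\step{4} For small $\varsigma>0$, add to $p$ the real interpolation polynomial of least degree for which the sum $p_\varsigma$, with $H_\varsigma(\nu)=1/p_\varsigma(i\nu)$, satisfies
\begin{gather*}
p_\varsigma(i\varpi_j)=-i\varsigma^2R\mu_j\,,\qquad H_\varsigma(0)=1\,,\qquad H_\varsigma(2\varpi_j)=-2+\tfrac i2\varsigma Ra_{jj}\,,\\
H_\varsigma(\varpi_j\pm\varpi_l)=-\tfrac12+\tfrac i8\varsigma R(a_{jl}\pm a_{lj})\qquad(l\ne j)\,.
\end{gather*}
These data are compatible with complex conjugation, and the degree of $p$ is unchanged. The center manifold and \eqref{NF} depend smoothly on $\varsigma$. We now have $z_j=i\varpi_j+\varsigma^2R\mu_j+O(\varsigma^3)$. The identities \eqref{cubic} hold for $p_\varsigma$ up to $O(\varsigma^2)$, so $b_{jl}=\varsigma Ra_{jl}+O(\varsigma^2)$. With $A_j=\sqrt{\varsigma I_j}\,e^{i\phi_j}$ and $\delta=2\varsigma^2R$, equation \eqref{NF} becomes
\[
\dot\phi=\varpi+\delta\,\mc R_1(\phi,I)\,,\qquad\dot I=\delta\big(\mc K(I)+\mc R_2(\phi,I)\big)\,.
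\]
On compact subsets of $\TT^J\times(0,\infty)^J$, the $\mc C^{\mathfrak r}$ norms of $\mc R_1,\mc R_2$ are at most $C/R+C(R)\sqrt\varsigma$. We take first $R$ large and then $\varsigma$ small.

Passing to the rotating variable $\phi-\varpi t$, we see that the time-$1/\delta$ map is close to the product of a translation of $\TT^J$ with the time-one map of \eqref{net}. These products form a compact family, and $\TT^J\times M$ is normally attracting for each of them. So it persists, uniformly in the translation. The perturbed manifold is invariant under the flow by local maximality. In the coordinates given by $\phi$ and the tubular projection of $I$ to $M$, its dynamics is \eqref{skew}, with $f,g$ as small as we wish. The rates along it are $O(\delta)$, whereas the contraction towards the center manifold does not degenerate as $\varsigma\to0$. Hence it is normally attracting for \eqref{ODE} with the polynomial $p_\varsigma$.
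\end{proof}

\end{document}
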